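# Minimum Mutual Information with Marginals Imposed through Moments: Information Loss and the Zeros of the Partition Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Minimum Mutual Information (MinMI) compatible with two marginal densities and some cross expectations can be computed by maximum entropy after replacing each marginal by its first $k$ moments. We study the information $\Delta_k$ lost in this replacement when the cross constraints are polynomial. On bounded intervals, with polynomial marginal log-densities and a dependent solution, $\Delta_k$ has the exact order $k^{-2}R^{-2k}$. The number $R\in(1,\infty)$ is fixed by the complex zeros of the two partition functions. For Gaussian marginals and a non-Gaussian solution, the loss is always positive and decays at least as fast as a stretched exponential. Under an explicit generic condition on the Lagrange multipliers, $\Delta_k=\exp[-(\tau+o(1))\sqrt{8k}]$, where $\tau\in[0,\infty)$ is the distance from the zeros to the real axis. The convergence is then never geometric, and an accuracy of $1/N$ requires at least of order $\log^2N$ moments. We prove $\tau>0$ for the rank correlation constraint and obtain a closed-form exponent for a quartic constraint. Positivity of $\tau$ for generic polynomials is left open.

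**Keywords:** mutual information; maximum entropy distributions; Gaussian morphism; partition function zeros; entropic optimal transport

**MSC Codes:** 62B10, 94A17, 41A25

## 1. Introduction

### 1.1. The State of the Art

The MinMI is the smallest mutual information (MI) among joint laws with given marginals and given cross expectations [1]. Its minimizer is also known as a minimum information copula or dependence model, and it solves an entropic optimal transport problem [2,3]. The minimizing probability density function (PDF) contains two partition functions, one per variable, which are rarely explicit [3,4].

Pires and Perdigão [5,6] make the problem finite-dimensional. They send each variable to a maximum entropy (ME) law, usually a standard Gaussian, and retain finitely many of its moments. In [6] (PP13 hereafter), they note that this gives a smaller MI bound. Their Theorem 1 addresses the case in which both problems have the same solution. They do not ask when that case occurs, or how much is lost otherwise.

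Related approximation results concern convergence and upper bounds. Convergence of ME approximations is treated by Borwein and Lewis [7]. Barron and Sheu [8] bound the error on a compact interval by the smoothness of the log-density. Alfonsi *et al.* [9] relax the marginals of unregularized transport and obtain algebraic rates for piecewise constant and piecewise affine test functions. We know of no matching upper and lower rates for the MinMI.

Exactness has been settled in special cases. The output of a Gaussian channel has a polynomial log-density only if it is Gaussian [10,11], which is a form of Marcinkiewicz's theorem. A bivariate law with Gaussian conditionals and Gaussian marginals is Gaussian [12]. These results cover only interactions that are bilinear, or quadratic in each variable.

### 1.2. The Rationale of the Paper

We ask how many marginal moments are needed to stand in for a marginal. The marginal constraints enter the solution through the logarithms of the partition functions, so the complex zeros of those functions limit what polynomials can achieve. Reading zeros in this way goes back to Yang and Lee [13]. The link between singularities and approximation rates is due to Bernstein on an interval [14] and to Hille for Hermite series [15]; see also [16] for Gaussian quadrature.

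Two further ingredients are needed. First, the partition functions are defined implicitly, and one must prove that they have zeros. This follows from a rigidity theorem for polynomial interactions of any degree. Second, on the real line the loss is not comparable to a least-squares error. Positivity of PDFs gains a factor $\sqrt2$ in the exponent.

Section 2 defines the loss and determines when it vanishes. Section 3 treats bounded supports and Section 4 treats Gaussian marginals. Section 5 gives examples and counts the constraints needed, and Section 6 concludes. Four proofs are deferred to Appendix 1.

## 2. The Information Loss and Its Basic Properties

### 2.1. The Formalism

We consider two settings.

- **(B)** Both supports are $[-1,1]$, and $\log\rho_X$, $\log\rho_Y$ are polynomials. After rescaling, this includes copulas and truncated Gaussians.
- **(G)** Both supports are $\mathbb R$, and $\rho_X=\rho_Y=\varphi$, the standard Gaussian PDF.

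Let $\mathbf T_{cr}$ be a finite vector of monomials $x^ry^s$ with $r,s\ge1$. Fix multipliers $\boldsymbol\lambda\ne0$, and let $T=\boldsymbol\lambda^T\mathbf T_{cr}$ have degree $j$. There are functions $a,b$, with $a(x)+b(y)$ unique, such that

$$\rho^*(x,y)=\rho_X(x)\rho_Y(y)\exp[T(x,y)-a(x)-b(y)] \tag{1}$$

has marginals $\rho_X,\rho_Y$. This holds for every polynomial or bounded $T$ when the marginals have all moments [3, Theorem 1 and Corollary 2]. We call $a,b$ the potentials. They are the logarithms of the partition functions

$$Z_X(x)=\int e^{T(x,y)-b(y)}\rho_Y(y)\,dy,\qquad Z_Y(y)=\int e^{T(x,y)-a(x)}\rho_X(x)\,dx. \tag{2}$$

These differ from the partition functions of PP13 only by constants and the factors $\rho_X,\rho_Y$. The cross expectations $\boldsymbol\theta_{cr}$ are those of $\rho^*$.

Let $V_k$ be the span of $\mathbf T_{cr}$ and of $x^i,y^i$ for $0\le i\le k$. We always take $k$ at least as large as the degrees of $\mathbf T_{cr}$, $\log\rho_X$ and $\log\rho_Y$. A PDF is *admissible* if it gives every element of $V_k$ the same expectation as $\rho^*$ does. Write $H$ for entropy and $D$ for the Kullback–Leibler divergence. Since $\log\rho^*+a+b\in V_k$, every admissible $\rho$ satisfies

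$$H(\rho)-H(\rho^*)=\iint(a+b)(\rho-\rho^*)-D(\rho\|\rho^*). \tag{3}$$

The integral exists because the potentials are bounded in (B), and are $O((1+|x|)^j)$ in (G) by Lemma 2 below. It vanishes when $\rho$ has the exact marginals, so $\rho^*$ is the MinMI-PDF.

In the notation of PP13, the loss is

$$\Delta_k\equiv I(\boldsymbol\theta_{cr},\rho_X,\rho_Y)-I(\boldsymbol\theta_{cr},\boldsymbol\theta_{ind})=\sup_{\rho\ \mathrm{admissible}}H(\rho)-H(\rho^*). \tag{4}$$

It is nonincreasing in $k$. We write $\Delta_k^{tot}\le\Delta_k$ for the same quantity when $V_k$ is enlarged to all polynomials of total degree at most $k$. This is the part of the MI of $\rho^*$ missed by the order-$k$ bound of PP13.

Throughout, $c$ and $C$ are positive constants independent of $k$.

### 2.2. Two Bounds on the Loss

**Lemma 1:** (i) Let $d_k$ be the distance from $a(x)+b(y)$ to $V_k$ in $L^1(\rho^*)$. Then $\Delta_k\ge\frac14\min(d_k,2)^2$. The same holds for $\Delta_k^{tot}$ with the enlarged space.

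(ii) Suppose that $a=a_0+a_1$, and that every PDF $\mu$ sharing its first $k$ moments with $\rho_X$ satisfies

$$\Big|\int a_0(\mu-\rho_X)\Big|\le\eta,\qquad\int a_1^2\,\mu\le\varepsilon^2 .$$

If $b$ has such a decomposition too, then $\Delta_k\le2\eta+4\varepsilon^2$.

*Proof.* (i) By the Hahn–Banach theorem, there is a function $g$ with $|g|\le1$, orthogonal to $V_k$ under $\rho^*$, such that $\iint g(a+b)\rho^*=d_k$. For $0\le s\le1$ the PDF $(1+sg)\rho^*$ is admissible, and its divergence from $\rho^*$ is at most $s^2$. By (3), $\Delta_k\ge sd_k-s^2$. Take $s=\min(d_k,2)/2$.

(ii) Let $\mu$ be the $X$-marginal of an admissible $\rho$, and put $D=D(\rho\|\rho^*)$. We have $\int(\sqrt\mu-\sqrt{\rho_X})^2\le D$, so the Cauchy–Schwarz inequality gives $|\int a_1(\mu-\rho_X)|\le2\varepsilon\sqrt D$. The right side of (3) is therefore at most $2\eta+4\varepsilon\sqrt D-D\le2\eta+4\varepsilon^2$. ∎

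### 2.3. A Theorem about Exact Marginals

**Theorem 1:** In setting (B), the potentials are never both polynomials. In setting (G), they are both polynomials only if $T$ is a multiple of $xy$. Outside that case, $\Delta_k\ge\Delta_k^{tot}>0$ for every $k$.

The statements about the potentials are proved in Appendix 1. The last statement then follows from Lemma 1(i). When $T$ is a multiple of $xy$ in (G), the PDF $\rho^*$ is Gaussian and $\Delta_k=0$. Thus, for dependent variables and finite polynomial constraint sets in these two settings, the Gaussian example of PP13 is the only case meeting the hypothesis of their Theorem 1.

## 3. The Loss under Bounded Supports

In setting (B), the integrals (2) are entire functions of finite order, positive on $[-1,1]$. If neither had a zero, Hadamard's factorization theorem would make both potentials polynomials, contrary to Theorem 1. Write each zero as $z=(w+w^{-1})/2$ with $|w|>1$, and let $R$ be the least $|w|$ over the zeros of $Z_XZ_Y$. Then $1<R<\infty$.

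**Theorem 2:** In setting (B),

$$c\,k^{-2}R^{-2k}\le\Delta_k^{tot}\le\Delta_k\le C\,k^{-2}R^{-2k}. \tag{5}$$

*Proof.* Let $z_1,\dots,z_q$ be the distinct zeros of $Z_X$ with $|w_l|=R$, and let $m_l$ be their multiplicities. Exchanging $X$ and $Y$ if necessary, assume $q\ge1$. The function $a(x)-\sum_lm_l\log(z_l-x)$ is holomorphic inside an ellipse larger than $|w|=R$. Moreover,

$$z_l-\cos\vartheta=\tfrac12w_l\,(1-e^{i\vartheta}/w_l)(1-e^{-i\vartheta}/w_l).$$

Hence $a(\cos\vartheta)=\sum_n\alpha_n\cos n\vartheta$ with

$$\alpha_n=-\frac2n\sum_lm_lw_l^{-n}+O(R_1^{-n}),\qquad R_1>R. \tag{6}$$

The same holds for $b$, possibly with an empty sum. Truncation at degree $k$ leaves a uniform error $O(R^{-k}/k)$. Lemma 1(ii), with $\eta=0$, gives the upper bound.

For $n>k$, the bounded function $h(x)=\sin((n+1)\arccos x)$ is orthogonal on $[-1,1]$ to polynomials of degree at most $k$. For every polynomial $v$ of total degree at most $k$,

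$$\iint(a+b-v)\,h(x)\,dx\,dy=\tfrac\pi2(\alpha_n-\alpha_{n+2}).$$

Since $\rho^*$ is bounded below, the distance in Lemma 1(i) is at least $c|\alpha_n-\alpha_{n+2}|$. By (6),

$$\alpha_n-\alpha_{n+2}=-\frac2n s_n+O(n^{-2}R^{-n}),\qquad s_n=\sum_lm_l(1-w_l^{-2})w_l^{-n}.$$

The Vandermonde matrix $(w_l^{-i})_{1\le i,l\le q}$ is invertible. Therefore at least one of $s_{k+1},\dots,s_{k+q}$ has modulus at least $cR^{-k}$. This proves the lower bound for large $k$, and Theorem 1 covers the remaining $k$. ∎

As an illustration, take uniform marginals and $T=\lambda xy$, which prescribes the rank correlation. Since $|b'|\le|\lambda|$, the ratio $Z_X(s/\lambda)/Z_X(0)$ tends locally uniformly to $(\sinh s)/s$ as $\lambda\to0$. By Hurwitz's theorem, the nearest zeros are asymptotic to $\pm i\pi/\lambda$. Thus $R\sim2\pi/|\lambda|$.

## 4. The Loss under Gaussian Marginals

### 4.1. Two Theorems about the Rate

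**Theorem 3:** In setting (G), the following hold for every $T$.

(a) $\Delta_k\le C\exp(-c\,k^{1/(j+1)})$.

(b) Suppose that both potentials extend holomorphically to $|\mathrm{Im}\,z|<t$, with polynomial growth in every narrower strip. Then

$$\limsup_{k\to\infty}\frac{\log\Delta_k}{\sqrt{8k}}\le-t. \tag{7}$$

(c) Conversely, (7) implies that both potentials extend holomorphically to $|\mathrm{Im}\,z|<t$.

Let $n$ be the degree of $T$ in $y$, and let $\ell(x)$ be the coefficient of $y^n$. We call $T$ *regular* if the following condition holds, and also holds with $x$ and $y$ exchanged:

$$n=1,\quad\text{or both }\ell(x)\text{ and }(-1)^n\ell(x)\text{ are unbounded above.} \tag{8}$$

Any $T$ of degree $j$ containing both $xy^{j-1}$ and $x^{j-1}y$ is regular. For the monomial sets of PP13, regularity therefore holds for all multipliers outside two hyperplanes. The interactions $\lambda x^ry$, and $\lambda x^2y^2$ with $\lambda>0$, are also regular.

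**Theorem 4:** In setting (G), let $T$ be regular and not a multiple of $xy$. Then $Z_X$ and $Z_Y$ are entire, and their product has a zero. With $\tau=\inf\{|\mathrm{Im}\,z|:Z_X(z)Z_Y(z)=0\}\in[0,\infty)$,

$$\lim_{k\to\infty}\frac{\log\Delta_k}{\sqrt{8k}}=-\tau. \tag{9}$$

In particular, $\Delta_k\ge e^{-C\sqrt k}$ for all $k$.

The proofs use the next lemma, proved in Appendix 1. It also holds with $X$ and $Y$ exchanged.

**Lemma 2:** In setting (G), $Z_X$ is finite on $\mathbb R$ and may be differentiated under the integral sign any number of times. For every $x$ and every $r\ge2|x|$,

$$P(|Y|\ge r\mid X=x)\le Ce^{-r^2/4},\qquad|a'(x)|\le C(1+|x|)^{j-1}. \tag{10}$$

If $T$ is regular, then $Z_X$ is entire of finite order.

### 4.2. Upper Bounds

The key fact is that $k$ Gaussian moments determine the Fourier transform of a PDF up to frequency $\sqrt{2k}$, within an exponentially small error. The argument follows the residual estimates used for Krylov approximations of matrix exponentials [17].

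**Lemma 3:** Fix a polynomial $Q$ and $\beta<1$. If a PDF $\mu$ shares its first $k$ moments with $\varphi$ and $k$ is large, then

$$\Big|\int Q(x)e^{i\xi x}(\mu-\varphi)\,dx\Big|\le Ce^{-ck}\qquad\text{for }|\xi|\le\beta\sqrt{2k}.$$

The constants do not depend on $\mu$.

*Proof.* Let $h_n$ be the orthonormal Hermite polynomials, so that $xh_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}$. Put

$$m=\lfloor k/2\rfloor-\deg Q,\qquad c_n(s)=e^{-s^2/2}\frac{(is)^n}{\sqrt{n!}},\qquad P_s=\sum_{n<m}c_n(s)h_n .$$

From $c_n'=i\sqrt n\,c_{n-1}+i\sqrt{n+1}\,c_{n+1}$ we obtain

$$\partial_s(e^{-isx}P_s)=i\sqrt m\,e^{-isx}\,(c_mh_{m-1}-c_{m-1}h_m).$$

The polynomials $h_{m-1}$ and $h_m$ have norm one in $L^2(\mu)$. The numbers $|c_n(s)|^2$ are Poisson probabilities with mean $s^2$. For $s^2\le\beta^2k/2$, those with $n=m-1$ and $n=m$ are at most $Ce^{-ck}$. Integrating from $P_0=1$ gives

$$\|e^{isx}-P_s\|_{L^2(\mu)}\le Ce^{-ck}.$$

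Take $s=\xi/2$. The norm of $QP_s$ is the same in $L^2(\mu)$ and $L^2(\varphi)$, and the recurrence bounds it by $Ck^{\deg Q/2}$. Factoring the difference of squares, we get

$$\Big|\int Q\,(e^{i\xi x}-P_s^2)\,\mu\Big|\le Ce^{-ck}.$$

This also holds for $\varphi$. Since $QP_s^2$ has degree at most $k$, its two expectations coincide. ∎

*Proof of Theorem 3(b).* Fix $0<t'<t$ and $\beta<1$. Let $Q=(x^2+(t'+1)^2)^p$, with $p$ so large that $a/Q=O((1+|z|)^{-2})$ on $|\mathrm{Im}\,z|\le t'$. Shifting the contour in the Fourier transform of $a/Q$ gives

$$a(x)=Q(x)\int g(\xi)e^{i\xi x}d\xi,\qquad|g(\xi)|\le Ce^{-t'|\xi|}.$$

Let $a_0$ be the contribution of $|\xi|\le\beta\sqrt{2k}$, and treat $b$ likewise. By Lemma 3, Lemma 1(ii) applies with $\eta=Ce^{-ck}$ and $\varepsilon=Ce^{-t'\beta\sqrt{2k}}$. Let $t'\to t$ and $\beta\to1$. ∎

*Proof of Theorem 3(a).* Cauchy's estimate on a circle of radius $(1+|x|+|y|)^{1-j}$ gives

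$$|\partial_x^ne^T|\le C\,n!\,(1+|x|+|y|)^{n(j-1)}e^T.$$

Let $m$ be a large integer, $1\le n\le m$ and $|x|\le4\sqrt m$. By (10), $|Z_X^{(n)}/Z_X|\le n!K^n$ with $K=Cm^{(j-1)/2}$. The Taylor coefficients of $a(x+u)-a(x)$, up to order $m$, are then majorized by those of $-\log[1-Ku/(1-Ku)]$. Hence $|a^{(n)}(x)|\le n!(2K)^n$.

Let $\chi$ be the indicator of $[-3\sqrt m,3\sqrt m]$ convolved $m$ times with the uniform PDF on $[-1/m,1/m]$. Then $|\chi^{(n)}|\le m^n$ for $n\le m$. By Leibniz's rule, the Fourier transform of $\chi a$ is at most $(C_1m^{(j+1)/2}/|\xi|)^m$ in modulus.

Choose the largest $m$ with $C_1m^{(j+1)/2}\le\sqrt k/e$, so that $m\asymp k^{1/(j+1)}$. Let $a_0$ be the part of $\chi a$ with frequencies $|\xi|\le\sqrt k$. Lemma 3 gives $\eta\le Ce^{-ck}$, and $|\chi a-a_0|\le C\sqrt k\,e^{-m}$. For every $\mu$ in Lemma 1(ii),

$$\int(1-\chi)^2a^2\mu\le C(4m)^{-m}\int x^{2m+2j}\varphi\le Cm^j4^{-m}.$$

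The same applies to $b$, and Lemma 1(ii) concludes. ∎

### 4.3. Lower Bounds

We first show that a small loss forces a good approximation of each potential separately. This needs an argument, because $X$ and $Y$ may be almost functionally dependent in the tails.

**Lemma 4:** For large $k$ there is a polynomial $p_k$ of degree at most $k$ such that

$$\int_{|x|\le2\sqrt k}|a-p_k|\,\varphi\,dx\le Ck^{j+1}\sqrt{\Delta_k}. \tag{11}$$

The same holds for $b$.

*Proof.* Since $\Delta_k\to0$, Lemma 1(i) gives $d_k\le2\sqrt{\Delta_k}$ for large $k$. Let $p_k(x)+q_k(y)+S(x,y)$ attain the distance $d_k$, with $S$ in the span of $\mathbf T_{cr}$. Put $U=a-p_k$ and $W=b-q_k$.

On $[-1,1]^2$ the PDF $\rho^*$ is bounded below. Centering a function in $x$ and then in $y$ is a bounded operator on $L^1([-1,1]^2)$. It annihilates $U+W$ and is injective on the span of $\mathbf T_{cr}$. The coefficients of $S$ are therefore $O(d_k)$, and so

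$$\iint|U(x)+W(y)|\,\rho^*\le Cd_k.$$

Move a constant between $p_k$ and $q_k$ so that $\int_{-1}^1W=0$. Then $\int_{-1}^1|U|\le Cd_k$.

Put $\delta=k^{-j}$. For $|x|\le2\sqrt k$ and $|y|\le4\sqrt k$, (10) gives $\rho^*(x,y)\le2\rho^*(x\pm\delta,y)$. It also gives $P(|Y|\le4\sqrt k\mid X=x)\ge\frac12$. Adding and subtracting $W(y)$, we obtain

$$\int_{|x|\le2\sqrt k}|U(x\pm\delta)-U(x)|\,\varphi(x)\,dx\le Cd_k.$$

Let $u_i$ be the integral of $|U|\varphi$ over $[i\delta,(i+1)\delta]$. Because $\varphi$ decreases on $[0,\infty)$,

$$u_{i+1}\le u_i+\int_{i\delta}^{(i+1)\delta}|U(x+\delta)-U(x)|\,\varphi(x)\,dx\qquad(i\ge0).$$

Thus $u_i\le Cd_k$ for each of the $O(k^{j+1/2})$ intervals needed to cover $[0,2\sqrt k]$. The negative half-line is treated in the same way. ∎

The next lemma is a weighted Bernstein–Walsh inequality of the type developed by Mhaskar and Saff [18].

**Lemma 5:** Let $A=\sqrt{2k}$ and fix $L$. For large $k$, every polynomial $p$ of degree at most $k$ satisfies

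$$|p(z)|\le C_L\,k^2e^{A|\mathrm{Im}\,z|}\int_{-A}^A|p|\,\varphi\,dx\qquad(|z|\le L).$$

*Proof.* Put $M=\max_{[-A,A]}|p|e^{-x^2/2}$ and $z=\frac A2(w+w^{-1})$. On $|w|=1$ we have $z^2/2=\frac k2\mathrm{Re}(1+w^{-2})$. The maximum principle in $|w|\ge1$, including infinity, gives

$$|p(z)|\le M|w|^k\exp\big[\tfrac k2\mathrm{Re}(1+w^{-2})\big]. \tag{12}$$

In particular $|p(z)e^{-z^2/2}|\le CM$ for $|w|\le1+1/k$. This ellipse is at distance at least $ck^{-3/2}$ from $[-A,A]$. By Cauchy's estimate, $pe^{-x^2/2}$ has derivative at most $Ck^{3/2}M$ on that segment. Hence $M\le Ck^2\int_{-A}^A|p|\varphi$.

For $|z|\le L$ and $\mathrm{Im}\,z\ge0$, we have $w=ie^{-i\vartheta}$ with $\vartheta=\arcsin(z/A)$. The logarithm of the factor multiplying $M$ in (12) is

$$2k\,\mathrm{Im}\,\vartheta+O(k|\vartheta|^2)=A\,\mathrm{Im}\,z+O(1).$$

The lower half-plane is symmetric. ∎

*Proof of Theorem 3(c).* Fix $t'<t$, so that $\sqrt{\Delta_k}\le e^{-t'\sqrt{2k}}$ for large $k$. By Lemmas 4 and 5,

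$$|p_{k+1}(z)-p_k(z)|\le C_Lk^{j+3}e^{-(t'-|\mathrm{Im}\,z|)\sqrt{2k}}\qquad(|z|\le L).$$

Thus $p_k$ converges locally uniformly in $|\mathrm{Im}\,z|<t'$. By (11), the limit extends $a$. The same applies to $b$. ∎

*Proof of Theorem 4.* Lemma 2, Hadamard's theorem and Theorem 1 show that a zero exists.

If $\tau>0$, both potentials are holomorphic in $|\mathrm{Im}\,z|<\tau$. Their real parts are polynomially bounded above, because the partition functions have finite order. Their values on $\mathbb R$ grow polynomially by (10). The Borel–Carathéodory inequality, on discs centered on $\mathbb R$, gives polynomial growth in narrower strips. Theorem 3(b) now bounds the upper limit in (9) by $-\tau$. For $\tau=0$ this bound is trivial.

For the lower limit, let $z_0$ be a zero of multiplicity $m$, say of $Z=Z_X$. Zeros are nonreal and occur in conjugate pairs, so we may take $\mathrm{Im}\,z_0>0$. Put $U=a-p_k$, and define an entire function $G$ by

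$$G''=Z'-Zp_k',\qquad G(0)=0,\qquad G'(0)=Z(0)U(0).$$

Whatever $p_k$ is, we have

$$G^{(m+1)}(z_0)=Z^{(m)}(z_0)\ne0. \tag{13}$$

On the real line $G''=ZU'$, so $G'(x)=Z(x)U(x)-\int_0^xZ'U$. Fix $L$. By (11), $|G|\le C_Lk^{j+1}\sqrt{\Delta_k}$ on $[-L,L]$. By (11), Lemma 5 and Cauchy's estimate with radius $1/A$, we also have $|G(z)|\le C_Lk^Ce^{A|\mathrm{Im}\,z|}$ for $|z|\le L$.

Apply the two-constants theorem to $G(z)e^{iAz}$ in the upper half-disc of radius $L$. Given $\omega<1$, choose $L$ so large that the diameter has harmonic measure at least $\omega$ near $z_0$. Near $z_0$ we then have

$$|G(z)|\le C_Lk^Ce^{A\,\mathrm{Im}\,z}\Delta_k^{\omega/2}.$$

Cauchy's estimate on the circle $|z-z_0|=1/A$, together with (13), yields

$$\Delta_k^{\omega/2}\ge c\,k^{-C}e^{-A\,\mathrm{Im}\,z_0}.$$

Since $2A=\sqrt{8k}$, the lower limit in (9) is at least $-\mathrm{Im}\,z_0/\omega$. Let $\omega\to1$ and optimize over $z_0$. ∎

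## 5. Examples and the Number of Marginal Constraints

The next result, proved in Appendix 1, shows that the scale $\sqrt k$ and the constant $\sqrt8$ are attained. Here $\Phi$ is the standard Gaussian distribution function.

**Proposition 1:** Let both marginals be standard Gaussian.

(i) For the rank correlation constraint $\mathbf T_{cr}=\Phi(x)\Phi(y)$, with any nonzero multiplier, (9) holds with $0<\tau<\infty$.

(ii) For the non-regular interaction $T=-\lambda x^2y^2$ with $0<\lambda\le1/10$,

$$\limsup_{k\to\infty}\frac{\log\Delta_k}{\sqrt k}=-\frac2{\sqrt\lambda}. \tag{14}$$

A second-order expansion of the entropy suggests that $\Delta_k$ should behave like the squared $L^2(\varphi)$ error of the best degree-$k$ fit to the potentials. Example (i) shows that this is false. Hermite coefficients of size $O(e^{-t\sqrt n})$ give a series converging in $|\mathrm{Im}\,z|<t$ [15]. For every $t>\tau$, the squared error of one potential therefore exceeds $e^{-2t\sqrt k}$ infinitely often. The loss has the larger exponent $2\sqrt2\,\tau\sqrt k$.

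PP13 study sampling biases of order $1/N$ for samples of size $N$. Let $k_N$ be the least $k$ with $\Delta_k\le1/N$. Then

$$\frac{k_N}{\log N}\to\frac1{2\log R}\quad\text{in setting (B)},\qquad\frac{k_N}{\log^2N}\to\frac1{8\tau^2}\quad\text{whenever (9) holds}, \tag{15}$$

with the second limit infinite if $\tau=0$. The rank correlation constraint gives the same MinMI under uniform and Gaussian morphisms. Approximating it within $1/N$ takes of order $\log N$ marginal moments in the first case and of order $\log^2N$ in the second.

## 6. Discussion and Conclusions

In the two settings considered, finitely many moments replace the marginals of a dependent pair without loss only for the bivariate Gaussian. The zeros of the partition functions give the exact order of the loss on bounded supports. For Gaussian marginals and regular interactions, they give its exponent on the scale $\sqrt k$. MI is invariant under morphisms, but the number of constraints needed to approximate it is not. Truncating a Gaussian marginal to an interval also changes the asymptotic regime.

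Three questions remain open for Gaussian marginals. We have not shown that $\tau>0$ for regular polynomials; if $\tau=0$, the rate is slower than $e^{-c\sqrt k}$ for every $c>0$, within the limit set by Theorem 3(a). We have not proved the bound $e^{-C\sqrt k}$ for all non-regular polynomials. For $\Delta_k^{tot}$ we have positivity and upper bounds, but no matching lower rate.

## Appendix 1

### Proof of Lemma 2

Write $Z=Z_X$, which equals $e^a$ almost everywhere. Let $Z_r$ be the integral (2) restricted to $|y|<r$. Fix $x$, and let $r\ge\max(2|x|,r_0)$ with $r_0$ large. Since both marginals are Gaussian,

$$\int_x^{x+r^{-j}}\Big(1-\frac{Z_r(x')}{Z(x')}\Big)\varphi(x')\,dx'\le P(|Y|\ge r)\le e^{-r^2/2}.$$

Some $x'$ in this interval therefore has $Z(x')<\infty$ and

$$1-\frac{Z_r(x')}{Z(x')}\le\frac{r^je^{-r^2/2}}{\varphi(r/2+1)}\le e^{-r^2/4}.$$

It follows that $Z_{r+1}(x')-Z_r(x')\le2e^{-r^2/4}Z_r(x')$. For $|y|\le r+1$ we have $|T(x,y)-T(x',y)|\le C$, so

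$$Z_{r+1}(x)\le(1+Ce^{-r^2/4})Z_r(x).$$

Multiplying over $r,r+1,\dots$ gives $Z(x)\le(1+Ce^{-r^2/4})Z_r(x)$. Thus $Z$ is locally bounded, and we take $a=\log Z$ everywhere. The tail bound in (10) follows, after enlarging $C$ to cover $r<r_0$.

For real $x$ in a compact set, each derivative of $Z_{r+1}-Z_r$ is bounded by a power of $r$ times $e^{-r^2/4}$. This justifies differentiation under the integral. The formula $a'(x)=E(\partial_xT\mid X=x)$ gives the second bound in (10).

Now assume (8). We claim that

$$e^{-b(y)}\varphi(y)\le C\exp(-c|y|^{n+1/j}). \tag{A1}$$

If $n=1$, restricting the integral for $Z_Y$ to $|x|\le1$ gives $b(y)\ge-C(1+|y|)$, which suffices. Otherwise, let $|y|$ be large. Restrict the integral to a unit interval at distance $|y|^{1/j}$ from the origin, on a side where $\ell(x)y^n$ tends to $+\infty$. There

$$T\ge c|y|^{n+1/j}-C|y|^n,\qquad|a(x)|+x^2/2\le C|y|,$$

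and (A1) follows.

Finally, $|T(z,y)|\le C(1+|z|)^j(1+|y|)^n$ for complex $z$. By (A1) and Young's inequality, (2) converges locally uniformly in $z$, and $\log|Z(z)|$ is bounded above by a polynomial in $|z|$. ∎

### Proof of Theorem 1

Suppose that $a$ and $b$ are polynomials. Let $J$ be the support of $Y$, and put $f=T-a-b+\log\rho_Y$. Then $f$ is a polynomial and

$$\int_Je^{f(x,y)}dy=1\qquad\text{for all real }x. \tag{A2}$$

In setting (B), the identity extends beyond $[-1,1]$ by analyticity. Let $n\ge1$ be the degree of $f$ in $y$.

For large $x$, the critical points of $f(x,\cdot)$ in $J$, together with any endpoints of $J$, form finitely many algebraic branches $y_l(x)$. Put

$$M_l=f(x,y_l),\qquad\Lambda_l=\max_{1\le i\le n}|\partial_y^if(x,y_l)|^{1/i}.$$

Since $\partial_y^nf$ is a nonzero polynomial in $x$, we have $\Lambda_l\ge c$. We claim that, uniformly for large $x$,

$$\int_Je^{f(x,y)}dy\asymp\max_l\frac{e^{M_l}}{\Lambda_l}. \tag{A3}$$

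Taylor's formula gives $|f(x,y_l+u)-M_l|\le e-1$ for $|u|\le1/\Lambda_l$, which proves the lower bound.

For the upper bound, split $J$ into at most $n$ intervals of monotonicity. On each, the maximum is attained at an endpoint $y_l$; on unbounded intervals this uses integrability. Monotonicity and the equivalence of norms on polynomials of degree at most $n$ give, within such an interval,

$$M_l-f(x,y_l+u)\ge c\max_{1\le i\le n}|\partial_y^if(x,y_l)|\,|u|^i\ge c\Lambda_l|u|\qquad\text{when }\Lambda_l|u|\ge1.$$

Integration proves (A3).

By (A2) and (A3), for some $l$ the difference $M_l-\log\Lambda_l$ is bounded along a sequence $x\to\infty$. Puiseux expansions show that $\Lambda_l\sim cx^\kappa$ with $\kappa\ge0$. They also show that $M_l$ either converges or grows in modulus like a positive power of $x$. A power cannot cancel a logarithm, so $M_l$ is bounded and $\kappa=0$. Hence all derivatives $\partial_y^if(x,y_l(x))$, $0\le i\le n$, stay bounded as $x\to\infty$.

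In setting (B), $y_l$ is bounded. All coefficients of $f(x,\cdot)$ are then bounded as $x\to\infty$, and, being polynomials in $x$, they are constant. This forces $T=0$, a contradiction.

In setting (G), the polynomial $\partial_y^nf$ is bounded, hence a nonzero constant. Thus $\partial_y^{n-1}f$ is a constant multiple of $y-s(x)$ for a polynomial $s$, and $y_l-s$ is bounded. By Taylor's formula, the polynomials $\partial_y^if(x,s(x))$ are bounded as $x\to\infty$, hence constant. Therefore $f(x,y)=p(y-s(x))$ for a polynomial $p$.

This says that $Y=s(X)+W$, with $W$ independent of $X$ and of PDF $e^p$. By (10), $E(Y\mid X=x)=O(1+|x|)$, so $s$ is affine. The characteristic function of $W$ is a quotient of Gaussian characteristic functions, so $W$ is Gaussian. Thus $p$ is quadratic and $T$ is a multiple of $xy$. ∎

### Proof of Proposition 1(i)

Here $T=\lambda\Phi(x)\Phi(y)$. The functions $T,a,b$ and their first derivatives are bounded, so (3) and (10) hold with $j=2$. The proofs of Lemmas 1 and 4 and of Theorem 3(b) apply unchanged, once we know that $\Delta_k\to0$.

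We have $Z_X(z)=F(\Phi(z))$, where

$$F(s)=\int e^{\lambda s\Phi(y)-b(y)}\varphi(y)\,dy.$$

The function $\Phi$ is entire and $|\Phi(x+it)-\Phi(x)|\le|t|e^{t^2/2}$. Thus $Z_X$ is entire and bounded on horizontal strips. Its real part is positive when $|\lambda t|e^{t^2/2}<\pi/2$. The same holds for $Z_Y$, so $\tau>0$. The Borel–Carathéodory inequality and Theorem 3(b) give the upper bound in (9), and in particular $\Delta_k\to0$.

The function $F$ has exponential type and is the Laplace transform of a measure that is not a point mass. By Hadamard's theorem it has a zero, and hence two distinct conjugate zeros. By Picard's theorem, $\Phi$ takes at least one of these values. Therefore $\tau<\infty$. The lower bound in the proof of Theorem 4 uses only Lemmas 4 and 5 and the fact that $Z_X,Z_Y$ are entire, so (9) follows. ∎

### Proof of Proposition 1(ii)

The function $v(y)=E(X^2\mid Y=y)$ decreases in $|y|$ and has mean one. Hence

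$$v(y)\le\frac1{P(|Y|\le|y|)}\le1+\frac2{|y|}.$$

Since $b'(y)=-2\lambda yv(y)$, it follows that

$$0\le b(0)-b(y)\le\lambda(y^2+4|y|)\le\lambda(2y^2+4).$$

For $\lambda\le1/10$ we deduce

$$E(Y^2\mid X=x)\le E(Y^2\mid X=0)\le e^{4\lambda}(1-4\lambda)^{-3/2}<4.$$

Thus $|a'(x)|\le|x|$, and $\psi=e^{-a}\varphi$ decreases in $|x|$. Consequently

$$yZ_Y(y)=\int e^{-\lambda u^2}\psi(u/y)\,du$$

increases, for $y>0$, to a finite limit. The function $g(s)=[\sqrt{2\pi s}\,Z_Y(\sqrt s)]^{-1}$ therefore decreases to a limit $g(\infty)>0$.

Put $\zeta=\frac12+\lambda z^2$ and $t_0=(2\lambda)^{-1/2}$. In the strip $|\mathrm{Im}\,z|<t_0$ we have $\mathrm{Re}\,\zeta>0$, and

$$Z_X(z)=\int_0^\infty e^{-\zeta s}g(s)\,ds,\qquad\zeta Z_X(z)=g(\infty)+\int_0^\infty(1-e^{-\zeta s})\,(-dg(s)).$$

The real part of $\zeta Z_X$ is at least $g(\infty)$, and $Z_X$ is bounded on narrower strips. Hence $a=\log(\zeta Z_X)-\log\zeta$ is holomorphic in $|\mathrm{Im}\,z|<t_0$, with logarithmic growth on narrower strips. The same holds for $b$ by symmetry.

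As $t\uparrow t_0$, we have $Z_X(it)\ge g(\infty)/\zeta\to\infty$, so $a$ extends to no wider strip. By Theorem 3(b) and (c), the upper limit in (7) equals $-t_0$. Since $\sqrt8\,t_0=2/\sqrt\lambda$, this is (14). ∎
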